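# Learning Ising Models with Bounded Operator Norm at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models whose interaction matrix has spectral diameter below one can be learned in total variation distance in polynomial time. We settle whether an arbitrary constant bound on the operator norm suffices, with no high-temperature condition. In general it does not: for every $\eta>0$, properly learning zero-field models of spectral diameter $1+\eta$ to a fixed constant accuracy is impossible in polynomial time unless $\mathsf{NP}=\mathsf{RP}$. The obstruction comes from frozen spins. If the expected local fields are bounded as well, then node-wise logistic regression with a jackknife correction learns a model on $d$ spins to accuracy $\varepsilon$ from $O(d^2/\varepsilon^2+d^2\log^{3/2}d)$ samples. The first term is the minimax rate. For the Sherrington–Kirkpatrick model, and for the Hopfield model with linearly many patterns, the same estimator needs $O(d^2/\varepsilon^2)+d^{2+o(1)}$ samples at every fixed temperature.

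## 1 Introduction

Besag (1975) introduced pseudo-likelihood as a way of fitting a Gibbs distribution without computing its normalizer. Consider an Ising model
$$
p(x)\propto\exp\Big(\tfrac12x^\top Jx+h^\top x\Big),\qquad x\in\{\pm1\}^d,
$$
where $d\ge2$ and $J$ is symmetric with zero diagonal. Given the other spins, $x_i$ has mean $\tanh m_i(x)$, where
$$
m_i(x)=h_i+\sum_{j}J_{ij}x_j
$$
is the *local field*. Each row of $J$ can therefore be estimated by logistic regression.

Our task is *proper learning in total variation*: from independent samples of $p$, find the parameters of an Ising model $\hat p$ with $\mathrm{TV}(p,\hat p)\le\varepsilon$. If running time is ignored, $\Theta(d^2/\varepsilon^2)$ samples are necessary and sufficient (Devroye et al., 2020). All known efficient algorithms restrict the interactions.

For dense models, the natural measure of interaction strength is spectral. The Sherrington–Kirkpatrick model, for example, has bounded operator norm $\|J\|$ at every fixed temperature, although its rows have $\ell_1$-norm of order $\sqrt d$. Pseudo-likelihood is efficient when the *spectral diameter* $\lambda_{\max}(J)-\lambda_{\min}(J)$ is a constant below one (Anari et al., 2024). Daskalakis et al. (2025) allow any constant bound on $\|J\|$, but they also assume a modified log-Sobolev inequality. Both conditions force rapid mixing. This leaves two questions. Does a bound on $\|J\|$ alone make learning tractable? And can dense models at low temperature be learned efficiently at the minimax rate?

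We show that the answer to the first question is no, and that hardness sets in as soon as the spectral diameter exceeds one. The hard instances contain a few spins with very large local fields, which essentially never flip against their field. Once such spins are excluded, the answer to the second question is yes.

## 2 Related Work

*Bounded width.* Ravikumar et al. (2010) analyzed node-wise logistic regression under an incoherence condition. Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) removed such conditions for models of bounded degree or bounded *width* $\max_i(|h_i|+\sum_j|J_{ij}|)$. Their sample sizes are exponential in the width, which rules out dense spin glasses.

*Spectral conditions and spin glasses.* Koehler et al. (2025) extend the result of Anari et al. (2024) to a few outlying eigenvalues, at a cost exponential in their number. Daskalakis et al. (2025) obtain near-optimal rates for their rapidly mixing class, and they also treat bounded width and structured subfamilies.

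Gaitonde and Mossel (2024) learn the Sherrington–Kirkpatrick model at inverse temperature $\beta<1$. Chandrasekaran and Klivans (2025) reach every fixed $\beta$, and even slowly growing $\beta$, by bounding typical local fields. Their guarantee in total variation passes through entrywise estimation of $J$ to accuracy $O(d^{-2})$, which requires at least order $d^4$ samples.

*Hardness.* Recovering parameters from the sufficient statistics alone is hard (Bresler et al., 2014; Montanari, 2015), but these results do not apply to a learner that sees samples. Beyond spectral diameter one, sampling is hard (Galanis et al., 2024), and so is producing new samples from given ones (Risteski and Vuong, 2026). The instances of Risteski and Vuong have bounded width, so their parameters are easy to learn.

*Techniques that we use.* We represent $p$ by the Hubbard–Stratonovich transform (Hubbard, 1959), written as a model with latent conditional Gaussian variables as in Nussbaum and Giesen (2019, Appendix B). Daskalakis et al. (2025) also use measure decompositions to analyze pseudo-likelihood. Our variance computation is a variant of one by Chatterjee (2007), the bias correction is due to Quenouille (1949), and Appendix A follows the local-field argument of Chandrasekaran and Klivans (2025). The hardness proof uses randomizing tableaux from cryptography (Kilian, 1988; Dwork et al., 1992). It also uses mean-field gadgets with two phases, as do Galanis et al. (2024) and Risteski and Vuong (2026).

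*Placement of our work.* We show that spectral diameter one is a computational threshold for proper learning itself. We also bring the sample complexity of efficiently learning low-temperature spin glasses down to $d^{2+o(1)}$. To our knowledge, neither was known.

## 3 Optimal Rates and a Computational Threshold

We first describe the estimator and the quantities that govern its error. We then state the results and outline the proofs, which are given in Sections 5 and 6.

### 3.1 The estimator

For $y\in\mathbb R^d$, let $z_i(y)$ be $y$ with its $i$-th coordinate replaced by $1$. Let $\theta_i$ be the $i$-th row of $J$ with its $i$-th coordinate replaced by $h_i$. Then $m_i(x)=\theta_i\cdot z_i(x)$. The logistic loss of node $i$ on a sample is
$$
\theta\mapsto\widehat{\mathbb E}\big[\log\cosh(\theta\cdot z_i(x))-x_i\,\theta\cdot z_i(x)\big],
$$
where $\widehat{\mathbb E}$ denotes the sample average.

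Split $2n$ samples into two halves. Let $\theta_i'$, $\theta_i''$ and $\theta_i^{\rm all}$ minimize the loss on the first half, the second half and the whole sample. The estimate $\hat p$ is the Ising model given by
$$
\hat\theta_i=2\theta_i^{\rm all}-\tfrac12(\theta_i'+\theta_i''),\qquad
\hat J_{ij}=\tfrac12(\hat\theta_{ij}+\hat\theta_{ji})\ \ (i\ne j),\qquad \hat h_i=\hat\theta_{ii}.
\tag{JK}
$$
The correction is motivated by low temperature. There, a phase that never appears in the data can become dominant under a small systematic error in the parameters. We show that centered errors are harmless, and (JK) removes the leading systematic error.

### 3.2 Assumptions

**Operator norm.** We fix $B\ge1$ with $\|J\|\le B$. In particular, every row of $J$ has Euclidean norm at most $B$.

**Frozen spins.** The conditional variance of $x_i$ is of order $e^{-2|m_i|}$. We measure how far the model is from freezing by
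$$
a_i=\exp\big(2\,\mathbb E|m_i|\big),\qquad S=\sum_{i=1}^d a_i,\qquad K=\max_i\mathbb E|m_i|,
$$
with expectations under $p$. Thus $d\le S\le e^{2K}d$. The width bounds $|m_i|$ at every configuration, whereas $K$ bounds only its mean. A bound on $K$ is compatible with exponentially slow mixing.

### 3.3 Main theorems

**Theorem 1 (Estimation).** *There is an absolute constant $C$ such that the following holds for every Ising model and every $\varepsilon\in(0,1)$. If*
$$
n\ \ge\ e^{CB}\,\frac{S^2}{\varepsilon^2}+e^{C(B+K)}\,d^2\log^{3/2}d,
$$
*then with probability at least $9/10$ the estimator (JK) satisfies $\mathrm{TV}(p,\hat p)\le\varepsilon$. It can be computed to the required accuracy in time polynomial in $n$.*

For constant $B$ and $K$, the bound is $O(d^2/\varepsilon^2+d^2\log^{3/2}d)$. The lower bound $\Omega(d^2/\varepsilon^2)$ of Devroye et al. (2020) uses zero-field models with couplings of size $O(\varepsilon/d)$, for which $B$ and $K$ are bounded. Hence Theorem 1 is optimal up to a constant when $\varepsilon\le\log^{-3/4}d$, and up to a factor $\log^{3/2}d$ otherwise.

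In the *Sherrington–Kirkpatrick model*, the couplings $J_{ij}$, $i<j$, are independent $N(0,\beta^2/d)$ variables. In the *Hopfield model* with $P\le\alpha d$ patterns, $J_{ij}=\frac\beta d\,\xi_i\cdot\xi_j$ for $i\ne j$, where $\xi_1,\dots,\xi_d$ are independent and uniform in $\{\pm1\}^P$.

**Corollary 2 (Spin glasses).** *Fix $\alpha,\beta,h_0>0$ and a deterministic field with $\|h\|_\infty\le h_0$. There is a constant $C'=C'(\alpha,\beta,h_0)$ such that, in either model and with probability at least $0.99$ over $J$, the conclusion of Theorem 1 holds whenever*
$$
n\ \ge\ C'\,\frac{d^2}{\varepsilon^2}+d^2e^{C'\sqrt{\log d}}.
$$

Some dependence on the local fields is unavoidable for efficient algorithms.

**Theorem 3 (Hardness).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every fixed $\eta\in(0,1]$. Suppose that a randomized algorithm, given samples from any zero-field Ising model $p$ of spectral diameter at most $1+\eta$, runs in time polynomial in $d$ and with probability at least $2/3$ outputs an Ising model $q$ with $\mathrm{TV}(p,q)\le\varepsilon_0$. Then $\mathsf{NP}=\mathsf{RP}$.*

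*This remains true if the algorithm only has to succeed when at most $d^\eta$ eigenvalues of $J$ lie outside $[-\eta,\eta]$ and all but $d^{1/3}$ spins satisfy $|m_i|\le2$ everywhere.*

The output $q$ may have arbitrary rational couplings and fields. Together with the algorithm of Anari et al. (2024), Theorem 3 places the threshold for polynomial-time proper learning at spectral diameter one.

### 3.4 Outline of the proofs

The proof of Theorem 1 has four steps.

1. Given latent Gaussian variables, the spins are independent. This bounds the curvature of the loss from below in all coordinates at once.
2. The scores of different nodes are nearly uncorrelated, so their effects on the energy add in quadrature.
3. Each logistic regression has a second-order expansion with a negligible remainder.
4. After the jackknife, each remaining term is linear in the score of one half of the sample, given the other half. Its exponential moments control the total variation distance.

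For Theorem 3, we encode a formula by a quadratic penalty whose zeros include an easily sampled set. A satisfying assignment produces a larger set of zeros, whose first and second moments differ from those of the easy set only in one known direction. An Ising model that fits the easy set must tilt against the larger one, and the sign of the tilt reveals a bit of the assignment. We then place the large couplings on frozen spins, where they contribute little to the spectrum.

## 4 Discussion

For models of bounded operator norm, slow mixing does not obstruct efficient learning at nearly the optimal rate, whereas a vanishing fraction of frozen spins does. Theorem 3 also shows that the dependence on the number of outlying eigenvalues in Koehler et al. (2025) cannot be made polynomial for proper learning, unless $\mathsf{NP}=\mathsf{RP}$.

We do not know whether the second term in Theorem 1 can be removed. Theorem 3 concerns learners that output an Ising model, its constant $\varepsilon_0$ is small, and it does not address spectral diameter exactly one.

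## 5 Proof of the Estimation Theorem

### 5.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm. In this section, $C$ and the constants in $O(\cdot)$ are absolute. The function $\psi=\tanh$ satisfies
$$
e^{-2|s|}\le\psi'(s)\le1,\qquad|\psi''|\le2\psi',\qquad|\psi'''|\le4\psi',\qquad\psi'(s+t)\le e^{2|t|}\psi'(s).
\tag{1}
$$
Abbreviate $z_i=z_i(x)$, and put
$$
r_i=x_i-\psi(m_i),\qquad v_i=\psi'(m_i),\qquad H_i=\mathbb E[v_iz_iz_i^\top].
$$
Given the other spins $x_{-i}$, the residual $r_i$ has mean zero and variance $v_i$. We use the constants
$$
D_i=10e^{8B}a_iS,\qquad D=\max_iD_i,\qquad V=\sum_iD_i=10e^{8B}S^2.
$$
Note that $10d\le D\le10e^{8B+4K}d$.

### 5.2 Step 1: Curvature from latent Gaussian variables

**Lemma 4.** *For every $i$ and every $u\in\mathbb R^d$:*

*(a) $u^\top H_iu\ge e^{-8B}\sum_{j\ne i}\mathbb E[v_iv_j]\,u_j^2$.*

*(b) $(u\cdot z_i(y))^2\le D_i\,u^\top H_iu$ for all $y\in[-1,1]^d$.*

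*Proof.* (a) Write $J+BI=R^\top R$, and consider the density
$$
p(x,Y)\propto\exp\big(h^\top x+Y^\top Rx-\tfrac12|Y|^2\big),\qquad Y\in\mathbb R^d.
$$
Since $|x|^2=d$ is constant, integrating out $Y$ gives $p$. Given $x$, we have $Y\sim N(Rx,I)$. Given $Y$, the spins are independent with variances $\psi'(\phi_j)$, where $\phi=h+R^\top Y$.

Let $f=u\cdot z_i$, which is a function of $x_{-i}$. The law of total variance gives $v_i\ge\mathbb E[\psi'(\phi_i)\mid x_{-i}]$. Hence
$$
u^\top H_iu=\mathbb E[v_if^2]\ge\mathbb E[\psi'(\phi_i)f^2]\ge\mathbb E[\psi'(\phi_i)\operatorname{Var}(f\mid Y)]=\sum_{j\ne i}u_j^2\,\mathbb E[\psi'(\phi_i)\psi'(\phi_j)].
$$
Given $x$, the variable $\phi_j$ has law $N(m_j+Bx_j,B)$. So the conditional mean of $|\phi_j-m_j|$ is at most $B+\sqrt B\le2B$. By (1) and Jensen's inequality,
$$
\mathbb E[\psi'(\phi_i)\psi'(\phi_j)\mid x]\ge v_iv_j\,\mathbb E\big[e^{-2|\phi_i-m_i|-2|\phi_j-m_j|}\mid x\big]\ge e^{-8B}v_iv_j.
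$$

(b) By (1) and Jensen's inequality, $\mathbb Ev_i\ge1/a_i$ and $\mathbb E[v_iv_j]\ge1/(a_ia_j)$. Part (a) and Cauchy–Schwarz give
$$
\Big(\sum_{j\ne i}|u_j|\Big)^2\le e^{8B}a_iS\,u^\top H_iu.
$$
For every configuration $x$,
$$
(u\cdot z_i(y))^2\le2(u\cdot z_i(x))^2+8\Big(\sum_{j\ne i}|u_j|\Big)^2.
$$
Multiply by $v_i(x)$, take expectations and divide by $\mathbb Ev_i$. The right side becomes at most $(2a_i+8e^{8B}a_iS)\,u^\top H_iu$. ∎

Since $\max_y|u\cdot z_i(y)|=\|u\|_1$, part (b) implies $H_i\succeq I/D$. We may therefore define $\zeta_i=H_i^{-1/2}z_i$. Then
$$
\mathbb E[v_i\zeta_i\zeta_i^\top]=I,\qquad|H_i^{-1/2}z_i(y)|^2\le D_i\quad\text{for all }y\in[-1,1]^d.
\tag{2}
$$
The *score* of node $i$ on a sample is $g_i=\widehat{\mathbb E}[r_i\zeta_i]$.

### 5.3 Step 2: Joint fluctuations of the scores

**Lemma 5.** *Let $W_1,\dots,W_d\in\mathbb R^d$, $f_i=W_i\cdot z_i$ and $Q=\sum_iW_i^\top H_iW_i$. Then $\mathbb E\big(\sum_ir_if_i\big)^2\le e^{14B}Q$.*

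*Proof.* Let $x^{\oplus i}$ be $x$ with spin $i$ flipped, and let $\partial_iF(x)=\frac12x_i\,(F(x)-F(x^{\oplus i}))$. For all functions on the cube,
$$
\mathbb E[r_iF]=\mathbb E[v_i\,\partial_iF],\qquad\partial_i(F_1F_2)=F_1\,\partial_iF_2+F_2(x^{\oplus i})\,\partial_iF_1.
\tag{3}
$$
Put $c=2e^{4B}$. Flipping spin $i$ changes $m_j$ by $2|J_{ij}|\le2B$. Thus (1) and Taylor's theorem give, for $i\neq j$,
$$
\begin{gathered}
v_j(x^{\oplus i})\le cv_j,\qquad|\partial_iv_j|\le c|J_{ij}|v_j,\qquad|\partial_i\psi(m_j)|\le c|J_{ij}|v_j,\\
|\partial_i\psi(m_j)-J_{ij}v_j|\le cJ_{ij}^2v_j.
\end{gathered}
\tag{4}
$$

The diagonal terms $\mathbb E[r_i^2f_i^2]$ sum to $Q$. For $i\ne j$, apply (3) first at $i$ and then at $j$:
$$
\begin{aligned}
\mathbb E[r_if_ir_jf_j]&=W_{ji}\,\mathbb E[r_jv_if_i]-\mathbb E\big[v_if_i\,(f_j-2x_iW_{ji})\,\partial_i\psi(m_j)\big],\\
\mathbb E[r_jv_if_i]&=\mathbb E\big[v_j\big(f_i\,\partial_jv_i+W_{ij}\,v_i(x^{\oplus j})\big)\big].
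\end{aligned}
$$
Set $b_i=\sqrt{v_i}\,|f_i|$, $U_{ij}=\sqrt{v_iv_j}\,|W_{ij}|$ for $i\ne j$, and $U_{ii}=0$. By (4) and $v_i,v_j\le1$,
$$
\mathbb E[r_if_ir_jf_j]\le\mathbb E\big[cU_{ij}U_{ji}+3c|J_{ij}|U_{ji}b_i+cJ_{ij}^2b_ib_j-J_{ij}(v_if_i)(v_jf_j)\big].
$$
We sum over $i\ne j$, using $\sum_jJ_{ij}^2\le B^2$ for the two middle terms and $\|J\|\le B$ for the last. The sum is at most
$$
\mathbb E\big[c\|U\|_F^2+3cB\|U\|_F|b|+(cB^2+B)|b|^2\big].
$$
Now $\mathbb E|b|^2=Q$, and $\mathbb E\|U\|_F^2\le e^{8B}Q$ by Lemma 4(a). The total, including the diagonal, is at most
$$
(1+ce^{8B}+3cBe^{4B}+cB^2+B)\,Q\le e^{14B}Q.\qquad∎
$$

**Corollary 6.** *Let $n\ge V$ and $\lambda=e^{-7B}\sqrt{n/V}$. Let $w_1,\dots,w_d$ be fixed vectors with $|w_i|^2\le D_i$. Then the scores of a sample of size $n$ satisfy*
$$
\mathbb E\exp\Big(\lambda\Big|\sum_iw_i\cdot g_i\Big|\Big)\le2e.
$$

*Proof.* The sum is the average of $n$ independent copies of the centered variable $F=\sum_ir_i\,w_i\cdot\zeta_i$. By (2) we have $|F|\le2V$, so $\lambda|F|/n\le1$. Lemma 5 with $W_i=H_i^{-1/2}w_i$ gives $\mathbb EF^2\le e^{14B}V$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $(\mathbb Ee^{\pm\lambda F/n})^n\le\exp(\lambda^2\,\mathbb EF^2/n)\le e$. ∎

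### 5.4 Step 3: Second-order expansion

Define
$$
G_i=\widehat{\mathbb E}[v_i\zeta_i\zeta_i^\top]-I,\qquad T_i(u,u')=\mathbb E\big[\psi''(m_i)(u\cdot\zeta_i)(u'\cdot\zeta_i)\,\zeta_i\big].
$$
The bilinear map $T_i$ does not depend on the sample.

**Lemma 7.** *There are absolute constants $C_1$ and $c_1\in(0,1/8]$ with the following property. Let $n\ge3$ and $\delta=C_1\sqrt{D\log n/n}$, and suppose that $\delta\sqrt D\le c_1$. Fix $i$ and draw a sample of size $n$ or $2n$. With probability at least $1-1/n$, we have $\|G_i\|\le\delta$ and $|g_i|\le\delta$, the loss has a unique minimizer $\tilde\theta$, and*
$$
\Big|H_i^{1/2}(\tilde\theta-\theta_i)-\big(g_i-G_ig_i-\tfrac12T_i(g_i,g_i)\big)\Big|\le C\delta^3.
$$

*Proof.* We drop the index $i$. We choose $C_1$ large and then $c_1$ small. The hypothesis then implies $n\ge D^2$.

*Concentration of $G$ and $g$.* The matrices $v\zeta\zeta^\top$ are positive semidefinite, with mean $I$ and norm at most $D$. The matrix Chernoff bound (Tropp, 2012) gives
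$$
\mathbb P(\|G\|>\delta)\le2d\,e^{-n\delta^2/(3D)}\le n^{-10}.
$$
For fixed $w$ with $|w|^2\le D$, the variable $r\,w\cdot\zeta$ is centered, has variance at most $D$ and is bounded by $2D$. Bernstein's inequality gives
$$
\mathbb P(|w\cdot g|>\delta/2)\le2e^{-n\delta^2/(12D)}\le n^{-10}.
\tag{5}
$$
The same bound holds if one summand of $g$ is deleted. We use (5) in three ways.

- Taking $w$ to be $\sqrt D$ times each basis vector gives $|g|\le\delta$.
- Let $w$ be the value of $\zeta$ at a sample point, and delete that point's summand, which contributes at most $2D/n\le\delta/2$. This gives $|g\cdot\zeta|\le\delta$ at every sample point.
- Let $w$ be the value of $\zeta$ at an independent point $x\sim p$. By Markov's inequality, $\mathbb P_x(|g\cdot\zeta|>\delta)\le n^{-5}$, except with probability $n^{-5}$ over the sample.

*Concentration of the quadratic term.* Let $\widehat T$ be the sample version of $T$. For $|u|,|w|\le1$, put
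$$
F_{u,w}=\psi''(m)\,\min\{(u\cdot\zeta)^2,\delta^2\}\,(w\cdot\zeta).
$$
By (1) and (2), $\mathbb EF_{u,w}^2\le4\delta^4$ and $|F_{u,w}|\le2\delta^2\sqrt D$. Since $\delta\sqrt D\le1$, Bernstein's inequality gives
$$
\mathbb P\big(|(\widehat{\mathbb E}-\mathbb E)F_{u,w}|>\delta^3\big)\le2e^{-n\delta^2/11}=2n^{-C_1^2D/11}.
$$
As $D\ge10d$, we can take a union bound over the at most $(3n^3)^{2d}$ pairs from an $n^{-3}$-net of the unit ball. Rounding $(u,w)$ to the net changes $F_{u,w}$ by at most $6Dn^{-3}\le\delta^3/2$. Hence, except with probability $n^{-10}$, all these deviations are at most $2\delta^3$.

The exceptional probabilities sum to less than $1/n$. Assume from now on that none of the exceptions occurs. For $u=g$, the truncation in $F_{u,w}$ is inactive on the sample. Under $p$ it is active with probability at most $n^{-5}$, and $(g\cdot\zeta)^2\le\delta^2D\le1$ always. Therefore
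$$
|\widehat T(g,g)-T(g,g)|\le2\delta^3+2\sqrt D\,n^{-5}\le3\delta^3.
\tag{6}
$$

*Locating the minimizer.* In the coordinates $u=H^{1/2}(\theta-\theta_i)$, the loss $L$ has gradient
$$
\nabla L(u)=-g+\widehat{\mathbb E}\big[(\psi(m+u\cdot\zeta)-\psi(m))\,\zeta\big].
$$
If a function $\rho$ satisfies $|\rho|\le tv$ on the sample, then Cauchy–Schwarz and $\|G\|\le1$ give $|\widehat{\mathbb E}[\rho\zeta]|\le2t$. Thus (1) and Taylor's theorem show that, whenever $|u\cdot\zeta|\le2\delta$ on the sample,
$$
\nabla L(u)=-g+u+Gu+\tfrac12\widehat T(u,u)+O(\delta^3),\qquad|\widehat T(u,u)|=O(\delta^2).
\tag{7}
$$
In particular, $|\nabla L(g)|=O(\delta^2)$.

On the ball $|u-g|\le\delta$ we have $|u\cdot\zeta|\le2\delta\sqrt D\le1/4$, and hence $\nabla^2L(u)\succeq e^{-1/2}(I+G)\succeq I/2$. For small $c_1$, the convex function $L$ therefore has a unique minimizer $u$, which satisfies $|u-g|\le4|\nabla L(g)|=O(\delta^2)$.

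*Expanding the minimizer.* On the sample, $|u\cdot\zeta|\le\delta+O(\delta^2\sqrt D)\le2\delta$. So (7) applies to $u$, with $\nabla L(u)=0$. We have $Gu=Gg+O(\delta^3)$. Moreover, Cauchy–Schwarz gives
$$
|\widehat T(u,u)-\widehat T(g,g)|=|\widehat T(u+g,u-g)|\le6\delta(1+\delta)|u-g|=O(\delta^3).
$$
Substituting these estimates and (6) into (7) proves the lemma. ∎

### 5.5 Step 4: Completion of the proof

For a large absolute constant $C_2$, we will use the two conditions
$$
n\ge1600\,e^{14B}\,V/\varepsilon^2,\qquad n/\log n\ge C_2D^2\varepsilon^{-2/3}.
\tag{8}
$$
The first follows directly from the hypothesis of Theorem 1. The second holds once $n\ge CD^2\varepsilon^{-2/3}\log(D/\varepsilon)$. By Young's inequality, this quantity is at most
$$
Cd^2\big(\varepsilon^{-2}+(D/d)^3\log^{3/2}D+(D/d)^4\big).
$$
Since $D/d\le10e^{8B+4K}$ and $d\le S$, the second condition also follows from the hypothesis. By (8), we have $\lambda\ge40/\varepsilon$ and $\delta\sqrt D\le C_1C_2^{-1/2}\varepsilon^{1/3}\le c_1$.

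*Cancellation.* With probability at least $1-3d/n\ge19/20$, Lemma 7 holds for all nodes on both halves and on the whole sample. Mark the two halves by primes. For the whole sample, $g_i=(g_i'+g_i'')/2$ and $G_i=(G_i'+G_i'')/2$. In (JK), all products of two factors from the same half cancel, which leaves
$$
H_i^{1/2}(\hat\theta_i-\theta_i)=A_i''g_i'+A_i'g_i''+O(\delta^3),
\tag{9}
$$
where
$$
A_i'=\tfrac12(I-G_i'),\qquad A_i''=\tfrac12\big(I-G_i''-T_i(\cdot,g_i'')\big).
$$
By (1) and (2), $\|T_i(\cdot,g_i'')\|\le2\sqrt D\,|g_i''|\le1/4$. So both matrices have norm at most one on this event. Redefine each of them to be zero whenever its norm exceeds one. Then $A_i'$ still depends only on the first half, and $A_i''$ only on the second.

*The error in the energy.* We have $\hat p\propto p\,e^{\Delta}$, where for $\sigma\in\{\pm1\}^d$
$$
\Delta(\sigma)=\tfrac12\sigma^\top(\hat J-J)\sigma+(\hat h-h)^\top\sigma=\sum_i\sigma_i\,(\hat\theta_i-\theta_i)\cdot z_i(\sigma/2).
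$$
By (2) and (9), $\Delta(\sigma)=X'(\sigma)+X''(\sigma)+O(d\sqrt D\,\delta^3)$ uniformly in $\sigma$. Here
$$
X'(\sigma)=\sum_iw_i\cdot g_i',\qquad w_i=\sigma_i\,(A_i'')^\top H_i^{-1/2}z_i(\sigma/2),
$$
and $X''$ is defined in the same way from $A_i'$ and $g_i''$. The remainder is $O((\delta\sqrt D)^3)$, which is at most $\varepsilon/4$ for large $C_2$.

Given the second half, the vectors $w_i$ are fixed and satisfy $|w_i|^2\le D_i$. So Corollary 6 applies to $X'(\sigma)$, and likewise to $X''(\sigma)$. Put $X=|X'|+|X''|$. By Cauchy–Schwarz, the expectation of $e^{\lambda X(\sigma)/2}$ over the data is at most $2e$ for every $\sigma$.

Average over $\sigma\sim p$ and apply Markov's inequality. With probability at least $19/20$ over the data,
$$
\mathbb E_{\sigma\sim p}\,e^{\lambda X(\sigma)/2}\le40e\le e^5.
$$
Since $\lambda\ge2$, Jensen's inequality then gives $\mathbb E_\sigma e^{X}\le e^{10/\lambda}\le e^{\varepsilon/4}$. Normalizing $p\,e^\Delta$ at most doubles its $\ell_1$-distance from $p$. Hence, with probability at least $9/10$,
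$$
\mathrm{TV}(p,\hat p)\le\mathbb E_\sigma|e^{\Delta}-1|\le\mathbb E_\sigma e^{|\Delta|}-1\le e^{\varepsilon/2}-1\le\varepsilon.
$$

*Running time.* We have $|h_i|\le K+B\sqrt d$ and $I/D\preceq H_i\preceq dI$. On the event of Lemma 7, each minimizer thus lies in the ball of radius $n$. The loss is strongly convex around it, with modulus and radius at least $1/\mathrm{poly}(n)$. The ellipsoid method finds it in polynomial time up to an error that is absorbed by the term $O(\delta^3)$ in (9). This proves Theorem 1. ∎

## 6 Proof of the Hardness Theorem

In this section, *quadratic* means of degree at most two.

### 6.1 Step 1: Checking a constraint without revealing its input

**Lemma 8.** *Consider a constraint on at most 13 bits $b_j\in\{\pm1\}$. There are $O(1)$ auxiliary spins, each attached to one of the bits, and a quadratic penalty in the bits and auxiliary spins, with values in $\{0,1,2,\dots\}$, such that:*

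*(a) If $b$ violates the constraint, no auxiliary configuration has penalty zero. Otherwise, the number of such configurations is positive and independent of $b$.*

*(b) If $b$ satisfies the constraint and such a configuration is chosen uniformly, then the joint law of any one or two auxiliary spins depends only on the bits to which they are attached.*

*Proof.* Let $\Gamma$ be the symmetric group on five letters. By Barrington (1989), every Boolean function can be expressed as follows. There are indices $j_1,\dots,j_L$ and elements $\gamma_l=\gamma_l(b_{j_l})\in\Gamma$ such that $\gamma_1\cdots\gamma_L=1$ exactly when the function is true. We apply this to the constraint. Then $L=O(1)$, and by padding we may assume $L\ge3$.

Take the grid with vertices $(l,t)$, where $0\le l\le L$ and $0\le t\le3$. Label its directed edges by elements of $\Gamma$, with opposite directions receiving inverse labels. Call a labeling *admissible* if:

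- the edge from $(l-1,0)$ to $(l,0)$ has label $\gamma_l$ for each $l$;
- all other boundary edges have label $1$;
- the product of the labels around each square is $1$.

The last condition holds exactly when the label of each edge $v\to v'$ is $\pi(v)^{-1}\pi(v')$ for a potential $\pi$, which is unique if we require $\pi(0,0)=1$. The first condition forces $\pi(l,0)=\gamma_1\cdots\gamma_l$. The second forces $\pi=1$ on the other three sides. So admissible labelings exist exactly when the constraint holds, and in that case the interior potentials are arbitrary.

A *state* of a square is a labeling of its four edges with product $1$. Introduce a spin for each square and state, read as a $0/1$ indicator. Attach it to $b_{j_l}$ if the square lies in column $l$, that is, between abscissas $l-1$ and $l$. The penalty is the sum of the following terms:

- $(\text{sum of its indicators}-1)^2$ for each square;
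- the product of two indicators, whenever their states belong to adjacent squares and disagree on the common edge;
- each indicator times the indicator that its state violates a boundary condition.

The second factor in the last term depends on at most one bit, so the penalty is quadratic. Its zeros correspond to the admissible labelings. This proves (a).

For (b), the interior potentials are independent and uniform, so vertex-disjoint squares have independent states. It remains to consider a single square, or two squares with a common vertex. Their vertices cannot meet both row $0$ and row $3$.

If they miss row $0$, all their boundary vertices have potential $1$, and the law of the states does not depend on $b$. Otherwise they miss row $3$, and each of their boundary vertices $(l,t)$ has potential $\pi(l,0)$. Let $l_0$ be their smallest abscissa, and multiply all their potentials on the left by $\pi(l_0,0)^{-1}$. This preserves the labels and the law of the interior potentials. The boundary potentials become $\gamma_{l_0+1}\cdots\gamma_l$, which involve only the columns of the given squares. ∎

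### 6.2 Step 2: Reading a bit of the assignment from a fitted model

**Proposition 9.** *There is an absolute constant $\varepsilon_1>0$ with the following property. From a 3-CNF formula and a variable index $j^*$, one can construct in polynomial time a sampler for a distribution $\nu$ on $\{\pm1\}^M$, where $M$ is at least the number of variables and clauses, and a linear functional $\Lambda$ on quadratic polynomials that vanishes on constants. If the formula has a unique satisfying assignment, in which variable $j^*$ has value $\tau\in\{\pm1\}$, then:*

*(a) $\mathrm{TV}(\nu,p^0)\le e^{-M}$ for some Ising model $p^0$ with parameters of size $O(M^2)$.*

*(b) Every Ising model $q$ with $\mathrm{TV}(\nu,q)\le\varepsilon_1$ satisfies $\tau\,\Lambda(\log q)<0$.*

*Proof.* Add six unused variables to the formula, so that it has 64 satisfying assignments. Represent each variable as a product $w_j=b_{j1}b_{j2}b_{j3}$ of three bits. Add four more bits $u_1,\dots,u_4$, and put
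$$
\chi=\tfrac12(u_1u_2-u_3u_4)\in\{0,\pm1\}.
$$
Let $b$ be the vector of all these bits. Impose the following constraints, each of which involves at most 13 bits:

- for each $j$: if $\chi=0$, then $w_j=1$;
- for each clause: if $\chi\ne0$, then $w$ satisfies the clause;
- if $\chi\ne0$, then $w_{j^*}=\chi$.

Apply Lemma 8 to each constraint, with separate auxiliary spins. Let $M$ be the total number of bits and auxiliary spins, and let $P$ be the total penalty. Its coefficients are $O(M)$. For $t\in\{0,\pm1\}$, let $\Sigma_t=\{P=0,\ \chi=t\}$.

There are eight values of $u$ with $\chi=0$ and four with $\chi=\tau$. By Lemma 8(a),
$$
\Sigma_{-\tau}=\emptyset,\qquad|\Sigma_\tau|=32\,|\Sigma_0|.
$$
Let $\nu$ and $\mu$ be uniform on $\Sigma_0$ and $\Sigma_\tau$. To sample $\nu$, draw $u_1,u_2,u_3$, all $b_{j1}$ and $b_{j2}$, and all interior potentials independently and uniformly. Each spin is a function of $O(1)$ of these variables.

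(a) Take $p^0\propto\exp(-2M(\tau\chi+2P))$. The exponent is zero on $\Sigma_0$ and at most $-2M$ elsewhere. Hence $\mathrm{TV}(\nu,p^0)\le2^Me^{-2M}\le e^{-M}$.

(b) Regard each bit as attached to itself. Under both $\nu$ and $\mu$, the auxiliary spins of different constraints are independent given $b$. By Lemma 8(b), the conditional expectation given $b$ of a monomial of degree at most two is a function of the attached bits. It is the same function under $\nu$ and $\mu$. It can be computed in constant time from $\nu$, under which any two bits take all four values.

Summing over monomials, we obtain for each quadratic $f$ an explicit quadratic polynomial $\bar f(b)$ with $\mathbb E_\nu f=\mathbb E_\nu\bar f$ and $\mathbb E_\mu f=\mathbb E_\mu\bar f$. Define $\Lambda(f)$ as the coefficient of $u_1u_2$ in $\bar f$ minus the coefficient of $u_3u_4$.

Under $\nu$, the bits are uniform and pairwise independent. The same holds under $\mu$, except that $u_1u_2=\tau$ and $u_3u_4=-\tau$. Therefore
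$$
\mathbb E_\mu f-\mathbb E_\nu f=\tau\,\Lambda(f).
\tag{10}
$$

Now let $f=\log(|\Sigma_0|\,q)$, which is quadratic. Jensen's inequality gives
$$
\mathbb E_\mu f\le\log\big(|\Sigma_0|/|\Sigma_\tau|\big)<-3.
$$
On the other hand, $\mathbb E_\nu|e^f-1|\le2\varepsilon_1$, so $\nu(|f|>1)\le4\varepsilon_1$.

Under $\nu$, the function $f$ is a sum of terms that each depend on $O(1)$ independent uniform variables with at most 120 values. By hypercontractivity, every such function satisfies $\mathbb E_\nu f^4\le C_0(\mathbb E_\nu f^2)^2$ for an absolute constant $C_0$ (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality then gives
$$
\nu\big(f^2\ge\tfrac14\mathbb E_\nu f^2\big)\ge\frac1{2C_0}.
$$
With $\varepsilon_1=1/(10C_0)$, this forces $\mathbb E_\nu f^2\le4$, so $\mathbb E_\nu f\ge-2$. By (10), $\tau\Lambda(f)<-1$. ∎

### 6.3 Step 3: Moving the couplings to frozen spins

Write $p^0(s)\propto\exp(\frac12\sum_{a,a'=0}^MA_{aa'}s_as_{a'})$, with the convention $s_0=1$. Here $A$ is symmetric with zero diagonal, and $\|A\|=O(M^3)$. We may assume that $\eta$ is rational and, by padding the formula, that $M$ is large.

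Let $\beta=1+\eta/2$ and $k=M^{\lceil4/\eta\rceil}$. For each $a=0,\dots,M$, create a block $x_a$ consisting of $k^4$ *core* spins with average $t_a$ and $k$ *output* spins with average $\omega_a$. On these $d=(M+1)(k^4+k)$ spins, define the zero-field Ising model
$$
p(x)\propto\exp\Big(\sum_a\big(\tfrac12\beta k^4t_a^2+k^2t_a\omega_a\big)+\tfrac12\,\omega^\top A\,\omega\Big).
$$
For a configuration $\xi$ of all blocks, let $s\circ\xi$ be the configuration with blocks $s_a\xi_a$.

**Lemma 10.** *The model $p$ satisfies all the restrictions in Theorem 3. It is within total variation distance $e^{-M}$ of the law of $s\circ\xi$, where $s\sim p^0$ and $\xi$ is independent of $s$. The law of $\xi$ does not depend on $A$, and it can be sampled in polynomial time up to exponentially small error. The pair $(s,\xi)$ is determined by $s\circ\xi$.*

*Proof.* The interaction matrix is $\beta\Pi+E$, where $\Pi$ is the projection onto the span of the indicator vectors of the $M+1$ cores. The matrix $E$ collects the removal of the diagonal, the couplings between cores and outputs, and the couplings among outputs. Thus
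$$
\|E\|\le\beta k^{-4}+k^{-1/2}+\|A\|/k\le\eta/4.
$$
So the spectral diameter is at most $1+\eta$, and at most $M+1\le d^\eta$ eigenvalues lie outside $[-\eta,\eta]$. Each core spin has local field at most $\beta+k^{-2}\le2$ in absolute value. There are $(M+1)k\le d^{1/3}$ output spins.

Let $\rho$ be the law of one block when $A=0$. It is invariant under flipping the whole block. Call a block *aligned* if its output spins are all equal.

In the Curie–Weiss model on the core alone, the average $t$ has weight $\exp\big(k^4(\beta t^2/2-I(t))+O(\log k)\big)$, where $I(t)=t^2/2+O(t^4)$ is the rate function of a fair sign. Since $\beta>1$, the function $\beta t^2/2-I(t)$ has a positive maximum. Hence $|t|<c$ has probability at most $e^{-ck^4}$ for some $c=c(\eta)>0$.

Summing out the output spins reweights the core by $\cosh(kt)^k\in[1,e^{k^2}]$. Given a core with $|t|\ge c$, each output spin differs from $\operatorname{sign}t$ with probability at most $e^{-2ck}$. Therefore
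$$
\rho(\text{not aligned})\le e^{k^2-ck^4}+ke^{-2ck}\le e^{-ck}.
$$

The model $p$ is $\rho^{\otimes(M+1)}$ reweighted by $\exp(\omega^\top A\omega/2)$. The exponent is multilinear, so its maximum over $[-1,1]^{M+1}$ is attained at a sign vector. Each sign vector has probability at least $4^{-(M+1)}$ under the product measure. It follows that
$$
p(\text{some block is not aligned})\le(M+1)\,4^{M+1}e^{-ck}\le e^{-M}.
$$

Condition on all blocks being aligned. Then $\omega\in\{\pm1\}^{M+1}$ has law proportional to $\exp(\omega^\top A\omega/2)$. By the flip symmetry, the blocks $\omega_ax_a$ are independent of $\omega$ and of each other, with law $\rho^+=\rho(\,\cdot\mid\text{all outputs equal }1)$.

Put $s_a=\omega_0\omega_a$ and $\xi_a=s_ax_a$. Then $s\sim p^0$, and $s$ is independent of $\xi$. The configuration $\xi$ consists of independent draws from $\rho^+$, all multiplied by one uniform sign $\omega_0$. To sample $\rho^+$, draw the core average from its explicit distribution on $k^4+1$ values, and then draw a uniform core with that average. ∎

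### 6.4 Step 4: Completion of the proof

Set $\varepsilon_0=\varepsilon_1/50$, and suppose that a learner as in Theorem 3 exists. Take a uniquely satisfiable formula and an index $j^*$. Let $\tilde p$ be the law of $s\circ\xi$ with $s\sim\nu$. We can sample $\tilde p$, up to exponentially small error, without knowing $\tau$. By Proposition 9(a) and Lemma 10, $\mathrm{TV}(p,\tilde p)\le2e^{-M}$.

Run the learner on these samples. It uses only polynomially many of them. So with probability at least $2/3-o(1)$, it returns an Ising model $q$ with $\mathrm{TV}(\tilde p,q)\le\varepsilon_0+2e^{-M}$.

Draw a fresh $\xi$, and define $q_\xi(s)\propto q(s\circ\xi)$. The map $s\mapsto s\circ\xi$ is affine, so $q_\xi$ is an Ising model whose parameters we can compute. The sets $\{s\circ\xi:s\in\{\pm1\}^M\}$ are disjoint for different $\xi$ in the support. On each of them, the conditional laws of $\tilde p$ and $q$ are $\nu$ and $q_\xi$. By the triangle inequality,
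$$
\mathbb E_\xi\,\mathrm{TV}(\nu,q_\xi)\le2\,\mathrm{TV}(\tilde p,q).
$$
Markov's inequality gives $\mathrm{TV}(\nu,q_\xi)\le40(\varepsilon_0+2e^{-M})\le\varepsilon_1$ with probability at least $19/20$. By Proposition 9(b), the sign of $-\Lambda(\log q_\xi)$ equals $\tau$ with overall probability at least $0.6$.

Repetition and a majority vote for each $j^*$ recover the satisfying assignment with high probability. On an arbitrary formula, we stop the procedure at its polynomial time bound and accept only if the resulting assignment satisfies the formula. This algorithm never accepts an unsatisfiable formula, and it accepts uniquely satisfiable ones with high probability. By Valiant and Vazirani (1986), the existence of such an algorithm implies $\mathsf{NP}=\mathsf{RP}$. This proves Theorem 3. ∎

## Appendix A. Local Fields of Spin Glasses

We prove Corollary 2. In this appendix, constants may depend on $\alpha$, $\beta$ and $h_0$.

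An $N_1\times N_2$ matrix with independent standard Gaussian or sign entries has norm $O(\sqrt{N_1}+\sqrt{N_2})$ with probability at least $0.999$, and the same holds for symmetric matrices (Vershynin, 2018, Section 4.4). Let $\mathcal E$ be this event for the matrix $\sqrt d\,J/\beta$ in the Sherrington–Kirkpatrick model, and for the matrix $\Xi$ with rows $\xi_i$ in the Hopfield model. On $\mathcal E$ we may take $B=O(1)$.

Let $p_{\setminus i}$ be the Ising model obtained by deleting spin $i$. The marginal of $x_{-i}$ under $p$ has density $\cosh(m_i)/\mathbb E_{p_{\setminus i}}\cosh(m_i)\le e^{|m_i|}$ with respect to $p_{\setminus i}$. By Jensen's inequality, for $t\ge0$,
$$
e^{t\,\mathbb E_p|m_i|}\le\mathbb E_p\,e^{t|m_i|}\le\mathbb E_{p_{\setminus i}}e^{(t+1)|m_i|}.
\tag{11}
$$

In the Sherrington–Kirkpatrick model, $p_{\setminus i}$ is independent of row $i$ of $J$. For fixed $x_{-i}$, the variable $m_i-h_i$ is a centered Gaussian with variance at most $\beta^2$.

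In the Hopfield model, $p_{\setminus i}$ is independent of $\xi_i$, and
$$
m_i-h_i=\xi_i\cdot\frac\beta d\sum_{j\ne i}x_j\xi_j.
$$
The event $\mathcal E$ implies that $\Xi$ without row $i$ has norm $O(\sqrt d)$, and this weaker event is independent of $\xi_i$. On it, the second factor has norm $O(1)$ for every $x_{-i}$. So $m_i-h_i$ is subgaussian in $\xi_i$ with a bounded parameter.

In both models, averaging (11) over the randomness of node $i$ gives
$$
\mathbb E_J\big[\mathbf 1_{\mathcal E}\,e^{t\,\mathbb E_p|m_i|}\big]\le e^{C(t+1)^2}.
$$
Taking $t=2$ gives $\mathbb E_J[\mathbf 1_{\mathcal E}S]=O(d)$. Taking $t=\sqrt{\log d}$ and summing over $i$ gives $\mathbb E_J[\mathbf 1_{\mathcal E}\,e^{K\sqrt{\log d}}]\le d^{O(1)}$. By Markov's inequality, with probability at least $0.99$,
$$
B=O(1),\qquad S=O(d),\qquad K=O\big(\sqrt{\log d}\big).
$$
Substituting these bounds into Theorem 1 proves Corollary 2. ∎
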